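# The Cost of Importance Corrected JKO Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance corrected JKO sampling alternates Wasserstein proximal steps with rejection-resampling steps in order to sample multimodal densities. We determine what this combination achieves and what it costs. For every target, the smallest total variation error attainable with $C$ latent draws per sample is a hockey-stick divergence between the target and the uncorrected scheme. For mixtures of log-Sobolev components, this divergence reduces to a comparison of the mode weights. The work needed from the worst initialization is governed by a transport overlap of the components, and for two modes we find it up to logarithmic factors in every dimension. Finally, suppose that the Hessian of the potential is bounded below by $-L$ and that the step size is $\tau$. If the corrected scheme succeeds from all warm starts with work $\mathcal W$, then $O(\mathcal W^p\log^2\mathcal W)$ uncorrected steps succeed as well, where $p=1$ for $\tau L\le1$ and $p=(1+\tau L)^2/(4\tau L)$ otherwise. This exponent is optimal. Thus the correction can overcome metastability in the worst case precisely when the proximal problems are allowed to be non-convex.

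## 1 Introduction

Let $g\colon\mathbb R^d\to(0,\infty)$ be an integrable function, and let $\nu$ be the probability measure with density proportional to $g$. One way to sample from $\nu$ is to follow the Wasserstein gradient flow of $\mathcal F=\mathrm{KL}(\cdot,\nu)$ by the scheme of Jordan, Kinderlehrer and Otto (1998), with each step represented by a normalizing flow. For multimodal targets this tends to give the modes the wrong weights.

Hertrich and Gruhlke (2025) correct the weights by additional layers. Each layer rejects a sample with a probability given by its importance weight, and replaces it by a new sample from the current model. The samples remain independent and their density remains computable. The method performs very well on high-dimensional mixtures. Its authors argue that the alternation overcomes the slow convergence of the gradient flow, and that it avoids the curse of dimensionality of classical rejection sampling.

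Their guarantee for the new layers is that $\mathcal F$ does not increase. On the other hand, the sampling time grows exponentially with the number of these layers. This leaves open which accuracy can be reached at which cost, and whether the alternation is stronger than its two ingredients.

**Contributions** We answer these questions for exact JKO steps. Apart from the examples, all bounds are non-asymptotic with explicit constants.

1. *The exact cost.* For every target and initialization we compute the smallest error over all arrangements of the layers and all acceptance rules with a given cost (Theorem 4.1). The rule of Hertrich and Gruhlke is nearly optimal.
2. *Multimodal targets.* Rebalancing modes that the flow has reached costs only the largest ratio of true to generated mode weight (Theorem 5.2). Reaching the modes from an arbitrary initialization is governed by an overlap $\omega$ of the components. For two modes, the worst-case work is $1/\omega$ up to logarithms and parameters of the individual modes (Theorem 5.4).
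3. *A threshold at convexity.* For every semiconvex potential, the correction lowers the worst-case work at most to its $p$-th root, up to logarithms, and this is attained (Section 6). The exponent $p$ exceeds one exactly when $\tau L>1$. The gain requires both non-convex steps and rejection.
4. *The role of the dimension.* On the random Gaussian mixtures used by Hertrich and Gruhlke, the cost stays bounded as $d\to\infty$. On a mixture of two Gaussians the work is exponential in $d$, and we compute the exponent (Section 7).

**Outline** Section 2 fixes the model, and Section 3 collects properties of a JKO step. The four contributions occupy Sections 4 to 7. Section 8 discusses limitations. All proofs are in Appendices A to E.

**Related Work** Rates that do not depend on energy barriers are known for birth-death dynamics (Lu, Lu and Nolen, 2019; Lu, Slepčev and Wang, 2023). Closest to our setting, Duan, Hertrich and Steidl (2026) prove that the exact Wasserstein-Fisher-Rao JKO scheme converges geometrically for every target. These rates count time or iterations of an evolution of measures. They do not count the samples that must be generated to realize the reweighting, which is the quantity studied here. McBride et al. (2026) discuss the metastability of the uncorrected flow.

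Modes equilibrate internally once the Fisher information is small. This idea appears in Balasubramanian et al. (2022), and Koehler, Lee and Vuong (2025) use local equilibration for initializations built from data. Lee and Santana-Gijzen (2025) estimate the weights from a warm start in each mode. Overlaps of components (Madras and Randall, 2002) and capacities (Bovier and den Hollander, 2015) are classical tools for Markov chains. The JKO step is nonlinear, so we need different arguments to use them.

Our starting point is the $L^1$-contraction principle of Jacobs, Kim and Tong (2020). The best approximation by rejection from one fixed proposal was studied by Block and Polyanskiy (2023) and Verine et al. (2024). We use the Hopf-Lax operator in the spirit of Bobkov, Gentil and Ledoux (2001). Theorem 3.3 is a discrete analogue of Girsanov's entropy bound. The link between the JKO objective and such entropies goes back to Adams et al. (2011).

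## 2 Preliminaries

### 2.1 Wasserstein Proximal Steps

We assume that $\nu$ has a finite second moment. Let $\mathcal P_\nu$ be the set of probability measures with finite second moment and finite $\mathcal F$. Densities denoted by $u$ are taken with respect to $\nu$. For $\tau>0$ and $\mu\in\mathcal P_\nu$ put
$$
J\mu=\operatorname*{arg\,min}_{\rho\in\mathcal P_\nu}\Big\{\mathcal F(\rho)+\tfrac1{2\tau}W_2^2(\mu,\rho)\Big\},
$$
and let $\mathcal F_\tau(\mu)$ be the minimal value. The minimizer exists because $\mathcal F$ has narrowly compact sublevel sets. It is unique because the objective is strictly convex under linear interpolation. We have $J\nu=\nu$, and we extend $J$ by $J(a\mu)=aJ\mu$ for $a>0$. We also write
$$
c(x,y)=\frac{|x-y|^2}{2\tau},\qquad Qf(y)=\inf_x\{f(x)+c(x,y)\}\le f(y).
$$

We call the target *$L$-semiconvex*, for $L\ge0$, if $V+\frac L2|\cdot|^2$ is convex, where $V=-\log g$. In that case the objective above is $(\frac1\tau-L)$-convex along generalized geodesics based at $\mu$ (Ambrosio et al., 2005, Lemma 9.2.7). Accordingly, we call a step *convex* if $\tau L\le1$. Semiconvexity is assumed only where stated.

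### 2.2 Importance Corrected Schemes

**Rejection Steps** Let $\alpha\colon\mathbb R^d\to[0,1]$ be measurable. A *rejection step* keeps $X\sim\mu$ with probability $\alpha(X)$ and otherwise returns an independent sample from $\mu$. Its *rate* is $r=1-\int\alpha\,d\mu$, and its output has law $\tilde\mu=(\alpha+r)\mu$.

The step is *importance-based* if $r\in(0,1)$ and $\alpha=\min\{1,\theta/u\}$ for a constant $\theta>0$, where $\mu=u\nu$. This is the rule of Hertrich and Gruhlke. It gives
$$
\tilde u=\min\{u,\theta\}+ru,\qquad \int\min\{u,\theta\}\,d\nu=1-r. \tag{1}
$$
Every rate in $(0,1)$ can be realized, and always $\theta\ge1-r$. If $u\le M$, then $\theta<M$ and $\min\{u,\theta\}\ge\theta u/M$, so $\theta\le(1-r)M$. Hence importance-based steps satisfy
$$
\mu\le M\nu\quad\Longrightarrow\quad\tilde\mu\le M\nu. \tag{2}
$$

**Cost and Work** A *scheme* is a sequence $\mu_0,\dots,\mu_K\in\mathcal P_\nu$ in which each layer is a JKO step or a rejection step. It is *importance-based* if all its rejection steps are. Its *error* is $\mathrm{TV}(\mu_K,\nu)$.

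Let $r_k$ be the rate of layer $k$, with $r_k=0$ for JKO steps. To produce one sample, layer $k$ is called $N_k=\prod_{j>k}(1+r_j)$ times in expectation. We define
$$
\text{cost}\quad C=\prod_{k}(1+r_k),\qquad\qquad\text{work}\quad\mathcal W=C+\sum_{k\text{ JKO step}}N_k .
$$
The cost counts latent draws, and the work adds the evaluations of transport maps. With $n$ JKO steps we have $\mathcal W\le(n+1)C$.

Deleting all rejection steps gives the *plain scheme* $\rho_0=\mu_0$, $\rho_k=J\rho_{k-1}$, with the same step sizes. Finally, the hockey-stick divergence of $\mu=u\nu$ is
$$
E_C(\mu)=\int(1-Cu)_+\,d\nu .
$$
It is nonincreasing in $C$, and $E_1(\mu)=\mathrm{TV}(\mu,\nu)$.

## 3 Properties of the JKO Step

The first three results hold for every target and step size. We start with the standard optimality condition, in the form that we need.

**Lemma 3.1.** *Let $\pi(dy,dx)$ be the optimal plan from $\mu\in\mathcal P_\nu$ to $J\mu$. Then $J\mu=e^f\nu$ for a finite function $f$ such that $f+|\cdot|^2/(2\tau)$ is convex. For $\pi$-almost every $(y,x)$,*
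$$
f(x)+c(x,y)=Qf(y),\qquad y=x+\tau\nabla f(x). \tag{3}
$$

Part (i) of the next lemma is the contraction principle of Jacobs, Kim and Tong, combined with the homogeneity of $J$. Since they work on bounded domains, we include a proof.

**Lemma 3.2.** *Let $\mu,\mu'\in\mathcal P_\nu$ and $C>0$.*

*(i) The total mass of $(J\mu-CJ\mu')_+$ is at most that of $(\mu-C\mu')_+$. In particular, $J$ preserves the order of measures and $E_C(J\mu)\le E_C(\mu)$.*

*(ii) With $J\mu=u\nu$ and $u=e^f$,*
$$
\mathcal F(\mu)-\mathcal F(J\mu)\ge\int(u-e^{Qf})\,d\nu+2\tau\int|\nabla\sqrt u|^2\,d\nu. \tag{4}
$$

We measure how far $\mu'$ is from being the JKO step of $\mu$ by the *excess loss*
$$
\eta(\mu,\mu')=\mathcal F(\mu')+\tfrac1{2\tau}W_2^2(\mu,\mu')-\mathcal F_\tau(\mu)\ge0 .
$$
Excess losses accumulate additively in relative entropy.

**Theorem 3.3.** *For all $\mu,\mu',\sigma\in\mathcal P_\nu$,*
$$
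\mathrm{KL}(\mu',J\sigma)\le\mathrm{KL}(\mu,\sigma)+\eta(\mu,\mu').
$$

In Section 7 we use the following consequence to pass from Langevin dynamics to the plain scheme.

**Corollary 3.4.** *Let the target be $L$-semiconvex and $\tau L\le\frac14$. Let $\gamma_t$ be the Wasserstein gradient flow of $\mathcal F$ from $\mu_0$, and let $I_0$ be the Fisher information of $\mu_0$ relative to $\nu$. Then for all $n$,*
$$
\mathrm{KL}(\gamma_{n\tau},\rho_n)\le\tau\big(I_0+3L\mathcal F(\mu_0)\big).
$$

## 4 The Cost of Rejection Steps

A rejection step changes all later transport maps, since these depend on the current density. One might hope that the corrected flow then reaches regions that the plain flow neglects. The next theorem shows that it can do so only by the factor it has paid for. The proof is in Appendix B.

**Theorem 4.1.** *Fix $\mu_0\in\mathcal P_\nu$ and step sizes $\tau_1,\dots,\tau_n$.*

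*(i) Every scheme with these JKO steps and cost $C$ satisfies $\mu_K\le C\rho_n$. Its error is at least $E_C(\rho_n)$.*

*(ii) Apply $k+j$ importance-based rejection steps of rate $r$ to $\rho_n$, with arbitrary further JKO steps in between. Then the error is at most $E_{(1+r)^k}(\rho_n)+r^{j+1}$.*

*Consequently, the infimum of the error over all schemes with these JKO steps and cost at most $C$ equals $E_C(\rho_n)$.*

So rejection steps placed between the JKO steps save no latent draws compared with rejection steps placed at the end. The fixed rate $r=0.2$ of Hertrich and Gruhlke loses little: by (ii), it reaches error $E_C(\rho_n)+\varepsilon$ at cost at most $1.2\,C\varepsilon^{-0.114}$.

**Remark 4.2 (Trained Flows).** Let $\hat\rho_0=\mu_0,\hat\rho_1,\dots,\hat\rho_n$ be inexact JKO iterates whose excess losses sum to $\eta$. Theorem 3.3 gives $\mathrm{KL}(\hat\rho_n,\rho_n)\le\eta$. The function $s\mapsto(1-Cs^2)_+$ is $2\sqrt C$-Lipschitz, and the squared $L^2$ distance between square roots of densities is at most their relative entropy. Hence
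$$
|E_C(\hat\rho_n)-E_C(\rho_n)|\le2\sqrt{C\eta}.
$$
All upper bounds below therefore extend to trained flows followed by rejection steps, with this additional error.

## 5 Multimodal Targets

By Theorem 4.1, it remains to understand $E_C(\rho_n)$. We fix a step size $\tau$ and consider the following targets. The proofs are in Appendix C.

**Assumption 5.1.** The target is a mixture $\nu=\sum_{i=1}^mw_i\nu_i$ of $m\ge2$ probability measures, with $w_*=\min_iw_i>0$. Each component satisfies $\mathrm{Ent}_{\nu_i}(\psi^2)\le2\kappa\int|\nabla\psi|^2d\nu_i$ for all locally Lipschitz $\psi\in L^2(\nu_i)$.

The components may overlap, and the scheme does not know them. We write
$$
R=1+\kappa/\tau,\qquad n_0=\lceil R\log(1+\mathcal F(\mu_0))\rceil,\qquad a_i(u\nu)=\int u\,d\nu_i .
$$
The numbers $w_ia_i(\mu)$ sum to one. They are the weights that $\mu$ gives to the modes.

### 5.1 Rebalancing the Modes

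**Theorem 5.2.** *Under Assumption 5.1, for all $C\ge1$ and all $k$,*
$$
E_C(\rho_k)\ge\sum_{i=1}^mw_i\big(1-Ca_i(\rho_k)\big)_+ .
$$
*The two sides differ by more than $\varepsilon$ for at most $4CR\log(e/w_*)/\varepsilon^2$ indices $k>n_0$.*

Suppose that the plain scheme keeps at least a fraction $\delta$ of the correct weight in each mode. Then cost of order $1/\delta$ suffices for any fixed accuracy, after $O(n_0+R\log(e/w_*)/\delta)$ steps. For a given step size the barriers do not enter this bound, and the dimension enters only through $\log(1+\mathcal F(\mu_0))$.

### 5.2 Arbitrary Initializations

If a mode is empty at the start, the JKO steps must first put some mass into it. The amount is described by the *transport overlap*
$$
\omega_\tau(\nu_1,\nu_2)=\inf_{\varphi}\Big\{\int(1-e^{Q\varphi})\,d\nu_1+\int e^{\varphi}\,d\nu_2\Big\},
$$
where $\varphi\colon\mathbb R^d\to(-\infty,0]$ is Borel. Without $Q$, this would be the usual overlap $\int\min\{d\nu_1,d\nu_2\}$. The operator $Q$ lets mass jump from $y$ to $x$ with a loss $e^{-c(x,y)}$.

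**Lemma 5.3.** *(i) $\max\big\{\int\min\{d\nu_1,d\nu_2\},\ e^{-W_2^2(\nu_1,\nu_2)/(2\tau)}\big\}\le\omega_\tau(\nu_1,\nu_2)\le1$.*

*(ii) If $c\le H$ on a product $X\times Y$ of Borel sets, then $\omega_\tau(\nu_1,\nu_2)\ge\frac12\min\{\nu_1(Y),e^{-H}\nu_2(X)\}$.*

For the mixture we take the worst cut,
$$
\omega=\min_{\emptyset\ne S\subsetneq\{1,\dots,m\}}\ \max_{i\in S,\ j\notin S}\ \omega_\tau(\nu_i,\nu_j).
$$

**Theorem 5.4.** *Let Assumption 5.1 hold, let $\varepsilon\in(0,1)$, and put $C=2(4/\omega)^{m-1}$.*

*(i) For every $\mu_0\in\mathcal P_\nu$, we have $E_C(\rho_n)\le\varepsilon$ as soon as*
$$
n\ge n_0+\frac{4mCR\log(e/w_*)}{w_*\varepsilon^2}.
$$

*(ii) If $m=2$, so that $C=8/\omega$, the same holds as soon as*
$$
n>\frac{576R}{w_*\varepsilon^2}\Big(2+\log\frac1{w_*\omega}\Big)\log\Big(1+\frac{\mathcal F(\mu_0)}\omega\Big).
$$

*(iii) Let $S$ be a minimizing cut and $\mu_0\propto\sum_{i\in S}w_i\nu_i$. Every importance-based scheme with step sizes at most $\tau$ and error at most $w_*/2$ has work*
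$$
\mathcal W\ge\frac{w_*}{2m^2\omega}.
$$

For fixed $m,w_*,R,\varepsilon$, the worst-case work is thus polynomially equivalent to $1/\omega$, up to a logarithm of the initial entropy. For two modes it equals $1/\omega$ up to logarithms. By Lemma 5.3 (i), the cost is bounded in terms of the distances between neighboring modes, however high the barriers are.

## 6 The Convexity Threshold

We now drop the mixture assumption and compare the corrected and the plain scheme on an arbitrary $L$-semiconvex target. Put
$$
p=\begin{cases}1,&\tau L\le1,\\[3pt]\dfrac{(1+\tau L)^2}{4\tau L},&\tau L>1.\end{cases}
$$
For Borel sets $A,B$, let $\mathrm{cap}(A,B)$ be the infimum of $\int|\nabla\psi|^2d\nu$ over locally Lipschitz $\psi\colon\mathbb R^d\to[0,1]$ with $\psi=0$ on $A$ and $\psi=1$ on $B$. The ratio $\nu(B)/\mathrm{cap}(A,B)$ is the time scale on which Langevin dynamics fills $B$ from $A$. Its supremum over pairs with $\nu(A)\ge\frac12$ is the inverse spectral gap up to a universal factor (Bakry et al., 2014, Chapter 8).

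**Theorem 6.1.** *Let the target be $L$-semiconvex, and let $\mu_0\le M\nu$ be concentrated on $A$. Consider an importance-based scheme with step sizes at most $\tau$ and $\mu_K(B)\ge\nu(B)/2>0$. Then*
$$
(8M\mathcal W)^p\log^2(8M\mathcal W)\ge\frac{2\nu(B)}{\tau\,\mathrm{cap}(A,B)} .
$$
*For a plain scheme with $n$ steps, the left side can be replaced by $n(8M)^p\log^2(8M)$.*

It follows that the rejection steps can be removed at the price of raising the work to the power $p$.

**Corollary 6.2.** *Let the target be $L$-semiconvex and $\varepsilon\in(0,\frac12]$. Suppose that for every $\mu_0\le\nu/\varepsilon$, some importance-based scheme with step sizes at most $\tau$ has work at most $\mathcal W$ and error at most $\varepsilon/4$. Then the plain scheme with step size $\tau$ has error at most $\varepsilon$ from every $\mu_0\le2\nu$ after*
$$
n>6\varepsilon^{-3}(8\mathcal W/\varepsilon)^p\log^2(8\mathcal W/\varepsilon)
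$$
*steps.*

With convex steps and fixed accuracy, the worst-case gain is therefore at most a squared logarithm. The exponent $p=1$ cannot be lowered, because the plain scheme is itself a scheme. Beyond the threshold, $p$ is optimal as well.

**Theorem 6.3.** *Fix $L,\tau$ with $\tau L>1$, and fix $\varepsilon\in(0,\frac15]$. Consider the $L$-semiconvex target on $\mathbb R$ with $V(x)=\frac L2|x(D-x)|$. As $D\to\infty$, the following holds.*

*(i) From every $\mu_0\in\mathcal P_\nu$ with $\mathcal F(\mu_0)\le e^D$, an importance-based scheme with step size $\tau$ reaches error $\varepsilon$ with work at most $\exp\big(\frac{LD^2}{8p}+O(D)\big)$.*

*(ii) From $\mu_0=2\nu|_{(-\infty,D/2]}$, the plain scheme with step size $\tau$ needs $\exp\big(\frac{LD^2}8-O(D)\big)$ steps to reach error $\varepsilon$. Every importance-based scheme with convex steps needs this much work.*

The combination is thus exponentially faster than non-convex steps without rejection, and than rejection with convex steps. The three results are proved in Appendix D.

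## 7 Gaussian Mixtures

We apply the results to two families of targets, with the standard latent distribution $\mu_0=\mathcal N(0,I)$. The proofs are in Appendix E. The first family contains the benchmark GMM-$d$ of Hertrich and Gruhlke, which has $m=10$ and $\sigma=0.1$.

**Corollary 7.1.** *Fix $m\ge2$ and $\sigma>0$. Let $z_1,\dots,z_m$ be independent and uniform on $[-1,1]^d$, with Voronoi cells $P_i$. Let $\nu_i=\mathcal N(z_i,\sigma^2I)$ and $w_i=1/m$, and take $\tau=d^{-3}$ and $n=d^4$. As $d\to\infty$, the steps are convex and*
$$
\mathrm{TV}\Big(\rho_n,\sum_i\mu_0(P_i)\nu_i\Big)\to0\quad\text{in probability.}
$$
*The vector $(\mu_0(P_i))_i$ converges in distribution to a probability vector that is almost surely positive and not uniform.*

So the error of the plain scheme does not vanish. In contrast, $E_{C_d}(\rho_n)\to0$ in probability for $C_d=1/(m\min_i\mu_0(P_i))$, and this cost is bounded in probability. The reason is that the latent distribution meets every basin. Without this property the curse of dimensionality returns.

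**Corollary 7.2.** *Let $\nu=\frac12\mathcal N(0,I)+\frac12\mathcal N(z,I)$ with $z=(1,\dots,1)$. Fix $\tau>0$ and $\varepsilon\in(0,\frac14]$. The least work of an importance-based scheme with step sizes at most $\tau$ and error at most $\varepsilon$ is*
$$
\exp\Big(\frac{d}{2(1+\sqrt{1+\tau})^2}+O(\sqrt d)\Big).
$$

## 8 Conclusions

**Methodology** JKO steps preserve the order of measures, and a rejection step multiplies the density by at most its cost. Together these facts reduce every corrected scheme to the plain one. Rejection steps cheaply rebalance modes that the flow has reached. In the worst case they help to reach new modes only in combination with non-convex steps.

**Outlook** For more than two modes, the powers of $\omega$ in Theorem 5.4 do not match. A sharp result would have to separate the losses along a chain of modes that more JKO steps repair from those that only rejection repairs.

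**Limitations** We count the work of generating samples, not of training. Non-convex steps may be hard to train, and Remark 4.2 asks for a total excess loss of order $\varepsilon^2/C$. Our lower bounds concern exact steps for the fixed functional $\mathcal F$. They do not cover annealed targets, or the distillation of a corrected model into a new flow.

## References

- S. Adams, N. Dirr, M. Peletier, J. Zimmer. From a large-deviations principle to the Wasserstein gradient flow: a new micro-macro passage. *Comm. Math. Phys.*, 2011.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *COLT*, 2022.
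- A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.
- S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton-Jacobi equations. *J. Math. Pures Appl.*, 2001.
- A. Bovier, F. den Hollander. *Metastability: A Potential-Theoretic Approach.* Springer, 2015.
- C. Duan, J. Hertrich, G. Steidl. Neural sampling with reweighted normalizing flows via the Wasserstein-Fisher-Rao JKO scheme. arXiv:2610.10278, 2026.
- J. Hertrich, R. Gruhlke. Importance corrected neural JKO sampling. *ICML*, 2025. arXiv:2407.20444.
- M. Jacobs, I. Kim, J. Tong. The $L^1$-contraction principle in optimal transport. arXiv:2006.09557, 2020.
- R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker-Planck equation. *SIAM J. Math. Anal.*, 1998.
- F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.
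- H. Lee, M. Santana-Gijzen. Sampling from multimodal distributions with warm starts. arXiv:2512.17977, 2025.
- Y. Lu, J. Lu, J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.
- Y. Lu, D. Slepčev, L. Wang. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. *Nonlinearity*, 2023.
- N. Madras, D. Randall. Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.*, 2002.
- D. McBride, P. Khandagale, C. Garcia-Cardona, Y. T. Lin. Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081, 2026.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
- A. Verine, M. S. Pydi, B. Negrevergne, Y. Chevaleyre. Optimal budgeted rejection sampling for generative models. *AISTATS*, 2024.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.1

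Write $J\mu=u\nu$. Fix a Borel set $E\subset\mathbb R^{2d}$ and a bounded Borel set $F$ with $\nu(F)>0$. Form a plan $\pi_t$ by redirecting a fraction $t\in[0,1]$ of $\pi|_E$ to $\nu(\cdot\mid F)$, keeping the starting points $y$. Its second marginal has density $u+t\xi$. Here $\xi=\pi(E)1_F/\nu(F)-u_E$, and $u_E\le u$ is the density of the second marginal of $\pi|_E$.

The function $t\mapsto\mathcal F((u+t\xi)\nu)+\int c\,d\pi_t$ is minimal at $t=0$. The difference quotients of $(u+t\xi)\log(u+t\xi)$ are integrable at $t=1$ and decrease to $\xi(1+\log u)$ as $t\downarrow0$. Monotone convergence and $\int\xi\,d\nu=0$ give
$$
\int_{E\times F}\big[\log u(x')+c(x',y)-\log u(x)-c(x,y)\big]\,\pi(dy,dx)\,\nu(dx')\ge0 .
$$
The choice $E=\mathbb R^{2d}$ shows that $\log u$ is $\nu$-integrable on bounded sets, so $u>0$ almost everywhere. As $E$ and $F$ are arbitrary, the integrand is nonnegative almost everywhere.

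Let $\mathcal Q$ be the set of pairs $(y,s)$ with $s-c(\cdot,y)\le\log u$ almost everywhere. By Fubini's theorem, $(y,\log u(x)+c(x,y))\in\mathcal Q$ for $\pi$-almost every $(y,x)$. Put $f=\sup_{(y,s)\in\mathcal Q}\{s-c(\cdot,y)\}$.

The supremum can be taken over a countable dense subset of $\mathcal Q$, so $f\le\log u$ almost everywhere. The function $f+|\cdot|^2/(2\tau)$ is convex and almost everywhere finite, hence finite and locally Lipschitz. For $\pi$-almost every $(y,x)$ and all $x'$,
$$
f(x')+c(x',y)\ge\log u(x)+c(x,y).
$$
Taking $x'=x$ gives $f=\log u$ almost everywhere, and the first identity in (3) follows. The second is the first-order condition at a point where $f$ is differentiable. ∎

### A.2 Proof of Lemma 3.2

(i) Let $f,f'$ and $\pi,\pi'$ belong to $\mu,\mu'$. Put
$$
X=\{f>f'+\log C\},\qquad Y=\{Qf>Qf'+\log C\}.
$$
For $\pi$-almost every $(y,x)$ with $x\in X$, (3) gives $Qf(y)>f'(x)+c(x,y)+\log C$, so $y\in Y$. Hence $J\mu(X)\le\mu(Y)$.

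For $\pi'$-almost every $(y,x)$ with $y\in Y$, we have $f(x)+c(x,y)\ge Qf(y)>f'(x)+c(x,y)+\log C$, so $x\in X$. Hence $J\mu'(X)\ge\mu'(Y)$.

The mass of $(J\mu-CJ\mu')_+$ is $J\mu(X)-CJ\mu'(X)$, which is therefore at most $\mu(Y)-C\mu'(Y)$. The statement on $E_C$ follows by taking $\nu$ as the first measure.

(ii) By (3), $\int c\,d\pi=2\tau\int|\nabla\sqrt u|^2d\nu$. By (3) and the Gibbs variational principle,
$$
\mathcal F(J\mu)+\int c\,d\pi=\int Qf\,d\mu\le\mathcal F(\mu)+\log\int e^{Qf}d\nu\le\mathcal F(\mu)-\int(u-e^{Qf})\,d\nu. \qquad∎
$$

### A.3 Proof of Theorem 3.3

We may assume $\mathrm{KL}(\mu,\sigma)<\infty$. Write $J\sigma=e^f\nu$, let $T$ be the optimal map from $\sigma$ to $J\sigma$, and put $\lambda=T_\#\mu$. Data processing gives $\mathrm{KL}(\lambda,J\sigma)\le\mathrm{KL}(\mu,\sigma)$. By (3), for $\mu$-almost every $y$,
$$
\log\frac{d\lambda}{d\nu}(Ty)+c(Ty,y)=\log\frac{d\lambda}{dJ\sigma}(Ty)+Qf(y).
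$$
The left side has an integrable negative part. The right side has an integrable positive part, since $Qf(y)\le f(0)+c(0,y)$. So all terms are integrable and $\lambda\in\mathcal P_\nu$. Using $\lambda$ as a competitor gives
$$
\mathcal F_\tau(\mu)\le\mathrm{KL}(\mu,\sigma)+\int Qf\,d\mu .
$$
Next, integrate $-f(x)\le c(x,y)-Qf(y)$ against the optimal plan from $\mu$ to $\mu'$. This gives
$$
\mathrm{KL}(\mu',J\sigma)\le\mathcal F(\mu')+\tfrac1{2\tau}W_2^2(\mu,\mu')-\int Qf\,d\mu .
$$
Adding the two inequalities proves the claim. ∎

### A.4 Proof of Corollary 3.4

Let $I_t$ be the relative Fisher information of $\gamma_t$, which is the squared slope of $\mathcal F$. We use the following facts from Ambrosio et al. (2005, Theorems 2.4.15, 3.1.6, 10.4.9 and 11.2.1). The function $e^{-2Lt}I_t$ is nonincreasing, and for $s<t$,
$$
\mathcal F(\gamma_s)-\mathcal F(\gamma_t)=\int_s^tI\ge\frac{W_2^2(\gamma_s,\gamma_t)}{t-s},\qquad\mathcal F(\gamma_s)-\mathcal F_\tau(\gamma_s)\le\frac{\tau I_s}{2(1-\tau L)} .
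$$
Hence
$$
\eta(\gamma_{k\tau},\gamma_{(k+1)\tau})\le\frac{\tau I_{k\tau}}{2(1-\tau L)}-\frac12\int_{k\tau}^{(k+1)\tau}I,
$$
and $\tau I_{k\tau}\le e^{2\tau L}\int_{(k-1)\tau}^{k\tau}I$ for $k\ge1$. Summing and applying Theorem 3.3 yields
$$
\mathrm{KL}(\gamma_{n\tau},\rho_n)\le\frac{\tau I_0}{2(1-\tau L)}+\frac12\Big(\frac{e^{2\tau L}}{1-\tau L}-1\Big)\mathcal F(\mu_0).
$$
Finally, $e^{2s}/(1-s)\le1+5s$ on $[0,\frac14]$. ∎

## B Proof of Theorem 4.1

(i) A rejection step satisfies $\tilde\mu\le(1+r)\mu$, while $J$ is homogeneous and preserves order. By induction $\mu_K\le C\rho_n$. Hence $E_1(\mu_K)\ge E_C(\rho_n)$.

(ii) Let $G(v)=\min\{(1+r)v,\ 1-r+rv,\ 1\}$. This function is concave and nondecreasing. By (1) and $\theta\ge1-r$, each rejection step satisfies $\tilde u\ge G(u)$.

Define $\Phi_0(v)=(1-v)_+$ and $\Phi_{l+1}=\Phi_l\circ G$. Each $\Phi_l$ is convex, nonincreasing, piecewise linear and zero on $[1,\infty)$. It is therefore a nonnegative combination of functions $(1-C'v)_+$. By Lemma 3.2 (i), JKO steps do not increase $\int\Phi_l(u)\,d\nu$. For a rejection step we have $\Phi_l(\tilde u)\le\Phi_{l+1}(u)$. Going backwards through the layers, the error is at most $\int\Phi_{k+j}(u_n)\,d\nu$, where $\rho_n=u_n\nu$.

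Put $C=(1+r)^k$. Since $G(v)=(1+r)v$ for $v\le1-r$, induction gives $1-\Phi_k(v)\ge\min\{Cv,1-r\}$. There are two cases.

- If $Cv<1-r$, then $\Phi_{k+j}(v)\le\Phi_k(v)\le1-Cv$, because $G(s)\ge s$ on $[0,1]$.
- Otherwise $\Phi_k(v)\le r$. As $1-G(s)=r(1-s)$ on $[1-r,1]$, we get $\Phi_{k+j}(v)\le r^{j+1}$.

In both cases $\Phi_{k+j}(v)\le(1-Cv)_++r^{j+1}$, which proves (ii).

The last assertion is clear for $C=1$. For $C>1$, take $j=0$ and $r=C^{1/k}-1$, and let $k\to\infty$. ∎

## C Proofs from Section 5

For $k\ge1$ write $\mathcal F_k=\mathcal F(\rho_k)$, $\Delta_k=\mathcal F_{k-1}-\mathcal F_k$, $\rho_k=u\nu$, $u=e^f$ and $a_i=a_i(\rho_k)$. Then
$$
\mathcal F_k=\sum_iw_i\mathrm{Ent}_{\nu_i}(u)+\sum_iw_ia_i\log a_i. \tag{5}
$$
The comparison of Hellinger distance and entropy, Assumption 5.1 and (4) give
$$
\sum_iw_i\int(\sqrt u-\sqrt{a_i})^2d\nu_i\le\sum_iw_i\mathrm{Ent}_{\nu_i}(u)\le\frac\kappa\tau\Delta_k. \tag{6}
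$$

### C.1 Proof of Theorem 5.2

The lower bound is Jensen's inequality in each component. Since $s\mapsto(1-Cs^2)_+$ is $2\sqrt C$-Lipschitz, (6) and the Cauchy-Schwarz inequality give
$$
E_C(\rho_k)\le\sum_iw_i(1-Ca_i)_++2\sqrt{CR\Delta_k}. \tag{7}
$$
Let $\ell=\log(1/w_*)$. As $a_i\le1/w_*$, the last sum in (5) is at most $\ell$. So $\mathcal F_k-\ell\le\frac\kappa\tau\Delta_k$, which means $\mathcal F_k-\ell\le(1-1/R)(\mathcal F_{k-1}-\ell)$. Consequently,
$$
\sum_{k>n_0}\Delta_k\le\mathcal F_{n_0}\le\log(e/w_*). \tag{8}
$$
The remainder in (7) exceeds $\varepsilon$ only if $\Delta_k>\varepsilon^2/(4CR)$, and (8) bounds the number of such $k$. ∎

### C.2 Proof of Lemma 5.3

(i) The choice $\varphi=0$ gives the upper bound. The first lower bound follows from $Q\varphi\le\varphi$. For the second, put $s=e^{Q\varphi(y)}\in[0,1]$. Then
$$
1-s+e^{\varphi(x)}\ge1-s+se^{-c(x,y)}\ge e^{-c(x,y)}.
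$$
Integrate against the optimal plan and apply Jensen's inequality.

(ii) If $e^{Q\varphi}\le\frac12$ on $Y$, the first integral is at least $\nu_1(Y)/2$. Otherwise $e^{\varphi}\ge e^{-H}/2$ on $X$. ∎

### C.3 Proof of Theorem 5.4

**Step 1: Transfer between two modes.** We claim that for $i\ne j$,
$$
a_j\ge\tfrac14\omega_\tau(\nu_i,\nu_j)\,a_i-R\Delta_k/w_*. \tag{9}
$$
Let $s=a_i/4$ and $\varphi=\min\{0,f-\log s\}$, so that $Q\varphi=\min\{0,Qf-\log s\}$. By the definition of the overlap,
$$
s\,\omega_\tau(\nu_i,\nu_j)\le\int(s-e^{Qf})_+d\nu_i+a_j\le\int(s-u)_+d\nu_i+\int(u-e^{Qf})\,d\nu_i+a_j .
$$
We have $(s-u)_+\le(\sqrt u-\sqrt{a_i})^2$. So by (6), the first integral on the right is at most $\kappa\Delta_k/(\tau w_*)$. By (4), the second is at most $\Delta_k/w_*$. This proves (9).

**Step 2: Proof of (i).** By (8), some $k\in(n_0,n]$ has $\Delta_k\le w_*\varepsilon^2/(4mCR)$. At this step, some $i$ has $a_i\ge1$. By the definition of $\omega$, every other index can be reached from $i$ along at most $m-1$ pairs of overlap at least $\omega$. Iterating (9) gives
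$$
a_j\ge(\omega/4)^{m-1}-mR\Delta_k/w_*\ge1/C\quad\text{for all }j.
$$
Now (7) gives $E_C(\rho_k)\le\varepsilon$, and $E_C(\rho_n)\le E_C(\rho_k)$ by Lemma 3.2.

**Step 3: Proof of (ii).** We look for a step whose dissipation is small relative to the weight of the less covered mode. Put
$$
\ell_i=\log\frac1{w_i},\qquad\Lambda=2+\log\frac1{w_*\omega},\qquad\zeta=\frac{w_*\varepsilon^2}{72R\Lambda},\qquad\Theta(t)=\sum_{i=1}^2\int_0^t\frac{ds}{|s-\ell_i|+\omega}.
$$
If $\Delta_k>\zeta(|\mathcal F_k-\ell_i|+\omega)$ for some $i$, then $\Theta(\mathcal F_{k-1})-\Theta(\mathcal F_k)\ge\zeta/2$. Also $\Theta(\mathcal F_0)\le4\log(1+\mathcal F_0/\omega)<n\zeta/2$. So there is $k\le n$ with
$$
\Delta_k\le\zeta(|\mathcal F_k-\ell_i|+\omega)\quad\text{for }i=1,2. \tag{10}
$$

Label the modes so that $a_1\ge1\ge a_2=:a$. Since $w_1a_1=1-w_2a$,
$$
\sum_iw_ia_i\log a_i-\ell_1=(1-w_2a)\log(1-w_2a)-w_2a\ell_1+w_2a\log a .
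$$
The modulus of this expression is at most $a(1+\ell_1+\log\frac1a)$, and $a\log\frac1a\le a\log\frac1\omega+\omega$. With (5) and (6) we obtain
$$
|\mathcal F_k-\ell_1|+\omega\le R\Delta_k+\Lambda(a+\omega).
$$
Insert this into (10). As $\zeta R\le\frac12$, we get
$$
R\Delta_k\le w_*\varepsilon^2(a+\omega)/36 .
$$
Now (9) gives $a\ge\omega/4-(a+\omega)/36$, hence $a\ge\omega/8$ and $R\Delta_k\le\varepsilon^2a/4$. By (7),
$$
E_C(\rho_n)\le E_{1/a}(\rho_k)\le2\sqrt{R\Delta_k/a}\le\varepsilon .
$$

**Step 4: Proof of (iii) for two components.** Let $\mu_0=\nu_1$, $M=1/w_1$ and $\omega'=\omega_\tau(\nu_1,\nu_2)$. No log-Sobolev inequality is used in this step. By (2) and Lemma 3.2, every measure in the scheme is at most $M\nu$. We track the weight $b(\mu)=w_2a_2(\mu)$ of the second mode. Initially,
$$
b(\nu_1)\le M\int\min\{d\nu_1,d\nu_2\}\le M\omega'.
$$
A rejection step multiplies $b$ by at most $1+r$. We show that a JKO step adds at most $2M\omega'$. The overlap is nondecreasing in the step size, so it suffices to treat step size $\tau$.

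Let $\mu\le M\nu$ and $J\mu=e^f\nu$, so that $f\le\log M$. Given $\varphi\le0$, put
$$
Y=\{Q\varphi<-\log2\},\qquad X=\{f>\varphi+\log2M\}.
$$
For $\pi$-almost every $(y,x)$ with $y\notin Y$, (3) gives
$$
f(x)\le\log M-c(x,y)\le\log2M+\varphi(x).
$$
Hence $J\mu(X)\le\mu(Y)\le M\nu_1(Y)+b(\mu)$. Moreover $\nu_1(Y)\le2\int(1-e^{Q\varphi})\,d\nu_1$. Splitting the integral that defines $b(J\mu)$ along $X$ gives
$$
b(J\mu)\le2M\int e^\varphi d\nu_2+2M\int(1-e^{Q\varphi})\,d\nu_1+b(\mu).
$$
Taking the infimum over $\varphi$ proves the claim on JKO steps.

Altogether $b(\mu_K)\le2M\omega'\mathcal W$. On the other hand, $b$ integrates a function with values in $[0,1]$, and $b(\nu)=w_2$. So error at most $w_2/2$ forces $b(\mu_K)\ge w_2/2$. Thus $\mathcal W\ge w_1w_2/(4\omega')$.

**Step 5: Proof of (iii) in general.** Merge the components in $S$ into one probability measure, and the remaining ones into another. Given test functions $\varphi_{ij}$, take $\varphi=\max_{i\in S}\min_{j\notin S}\varphi_{ij}$. Then $1-e^{Q\varphi}\le\sum_j(1-e^{Q\varphi_{ij}})$ for each $i\in S$, and $e^\varphi\le\sum_ie^{\varphi_{ij}}$ for each $j\notin S$.

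So the merged components have overlap $\omega'\le\sum_{i,j}\omega_\tau(\nu_i,\nu_j)\le m^2\omega/4$. The product of their weights is at least $w_*/2$, and Step 4 concludes the proof. ∎

## D Proofs from Section 6

For finite measures put $\mathrm{KL}(\beta,\sigma)=\int\log\frac{d\beta}{d\sigma}\,d\beta-\beta(\mathbb R^d)+\sigma(\mathbb R^d)$. For $\mu\in\mathcal P_\nu$ and $a>0$ put $\mathcal I(a\mu)=a\,\eta(\mu,\mu)$. Since $J$ preserves mass, Theorem 3.3 with $\mu'=\mu$ gives
$$
\mathrm{KL}(\beta,J\sigma)\le\mathrm{KL}(\beta,\sigma)+\mathcal I(\beta) \tag{11}
$$
for all positive multiples $\beta,\sigma$ of elements of $\mathcal P_\nu$. The exponent $p$ comes from the following bound on $\mathcal I$.

**Lemma D.1.** *Let the target be $L$-semiconvex. Let $\beta=e^\varphi\nu$, where $\varphi$ is locally Lipschitz and $\log M-H\le\varphi\le\log M$. Then*
$$
\mathcal I(\beta)\le\frac\tau2Me^{(p-1)H}\int|\nabla\varphi|^2d\nu .
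$$

*Proof.* By homogeneity we may assume that $\beta$ has mass one. Write $J\beta=e^f\nu$, with optimal plan $\pi$. Comparison with multiples of $\nu$ gives $\log M-H\le f\le\log M$. By (3), $\pi$-almost everywhere,
$$
f(x)\le\log M-c(x,y),\qquad c(x,y)\le H .
$$

Let $z_t=(1-t)y+tx$, and let $u_t\nu$ be its law under $\pi$. By McCann (1997), the Lebesgue densities $q_t$ of these laws satisfy $q_t(z_t)\le q_0(y)^{1-t}q_1(x)^t$ almost everywhere. Together with the semiconvexity of $V$, this gives
$$
\begin{aligned}
\log u_t(z_t)&\le(1-t)\varphi(y)+tf(x)+\tfrac L2t(1-t)|x-y|^2\\
&\le\log M+c(x,y)\big(\tau L\,t(1-t)-t\big).
\end{aligned}
$$
The maximum of $\tau L\,t(1-t)-t$ over $[0,1]$ is $p-1$. Hence $u_t\le Me^{(p-1)H}$ almost everywhere, for each $t$.

Since $\mathcal F(J\beta)\ge\int\varphi\,dJ\beta$, Young's inequality along the segments gives
$$
\mathcal I(\beta)\le\int\big(\varphi(y)-\varphi(x)-c(x,y)\big)\,d\pi\le\frac\tau2\int_0^1\!\!\int|\nabla\varphi|^2u_t\,d\nu\,dt .
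$$
Here $\varphi$ is differentiable at $z_t$ for almost every $(t,y,x)$, because $z_t$ has a density. Inserting the bound on $u_t$ finishes the proof. ∎

### D.1 Proof of Theorem 6.1

For $b>0$ and $v\ge0$, let $\Psi(b,v)=b\log(b/v)-b+v$ if $v\ge b$, and $\Psi(b,v)=0$ otherwise. The function $\Psi$ is homogeneous of degree one, and it is convex and nondecreasing in $v$. It satisfies
$$
\Psi(\min\{b,M\},\min\{v,M\})\le\Psi(b,v),\qquad\Psi(b,v)\ge v/2-b. \tag{12}
$$
The second inequality follows from the tangent at $v=2b$.

Let $\psi$ be admissible for $\mathrm{cap}(A,B)$. Write $\mu_k=u_k\nu$ and define
$$
h=\log(8MC),\qquad b_k=M\min\Big\{1,\frac C{N_k}e^{-h\psi}\Big\},\qquad S_k=\int\Psi(b_k,u_k)\,d\nu .
$$
Thus $S_k$ measures by how much $u_k$ exceeds $b_k$. Since $N_0=C$ and $b_0=M$ on $A$, we have $S_0=0$.

**Rejection steps.** If layer $k$ is a rejection step, then $b_k=\min\{M,(1+r_k)b_{k-1}\}$. By (2) and Lemma 3.2, $u_k\le\min\{M,(1+r_k)u_{k-1}\}$. So (12) gives
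$$
S_k\le(1+r_k)S_{k-1}.
$$

**JKO steps.** If layer $k$ is a JKO step, then $b_k=b_{k-1}$. Put $\beta=b_k\nu$ and $\sigma=\max\{u_{k-1},b_k\}\nu$. Then $S_{k-1}=\mathrm{KL}(\beta,\sigma)$ and $\mu_k\le J\sigma$. Monotonicity of $\Psi$ and (11) give
$$
S_k\le\mathrm{KL}(\beta,J\sigma)\le S_{k-1}+\mathcal I(\beta).
$$
We have $1/(8N_k)\le b_k\le M$ and $|\nabla\log b_k|\le h|\nabla\psi|$. Apply Lemma D.1 with $e^H=8MN_k$. Since $p$ is nondecreasing in the step size,
$$
S_k\le S_{k-1}+\frac\tau2M(8MN_k)^{p-1}h^2\int|\nabla\psi|^2d\nu .
$$

**Conclusion.** The later rejection steps multiply the increment of layer $k$ by $N_k$. On $B$ we have $b_K=\frac18$, so (12) gives $S_K\ge\mu_K(B)/2-\nu(B)/8\ge\nu(B)/8$. Taking the infimum over $\psi$, we arrive at
$$
2\nu(B)\le\tau\,\mathrm{cap}(A,B)\log^2(8MC)\sum_{k\text{ JKO step}}(8MN_k)^p .
$$
The first claim follows from $C\le\mathcal W$ and $\sum N_k^p\le\mathcal W^p$. For a plain scheme, $C=N_k=1$. ∎

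### D.2 Proof of Corollary 6.2

Suppose that $\mu_0\le2\nu$ and $\mathrm{TV}(\rho_n,\nu)>\varepsilon$. Since $\mathcal F(\mu_0)\le\log2$, (4) gives an iterate $\rho_k=u\nu$ with $1\le k\le n$ and
$$
\int|\nabla\sqrt u|^2d\nu\le\frac{\log2}{2n\tau}.
$$
By Lemma 3.2, $u\le2$ and $\mathrm{TV}(\rho_k,\nu)>\varepsilon$. Hence the sets $A=\{u\ge1\}$ and $B=\{u\le1-\varepsilon/2\}$ satisfy $\nu(A)\ge\varepsilon$ and $\nu(B)\ge\varepsilon/2$. Truncating $4(1-\sqrt u)/\varepsilon$ to $[0,1]$ shows that $\mathrm{cap}(A,B)\le6/(\varepsilon^2n\tau)$.

By assumption, some scheme of work at most $\mathcal W$ started from $\nu(\cdot\mid A)$ gives $B$ mass at least $\nu(B)/2$. Theorem 6.1 with $M=1/\varepsilon$ yields
$$
(8\mathcal W/\varepsilon)^p\log^2(8\mathcal W/\varepsilon)\ge\varepsilon^3n/6,
$$
which contradicts the choice of $n$. ∎

### D.3 Proof of Theorem 6.3

The function $V+\frac L2x^2$ is the maximum of $\frac L2Dx$ and $Lx^2-\frac L2Dx$, hence convex. Let $\nu_1,\nu_2$ be the restrictions of $2\nu$ to the left and right of $D/2$. They are mirror images. Let $q$ be the Lebesgue density of $\nu_1$. For large $D$ we have $q\ge e^{-V}$ on $(-\infty,D/2]$.

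**Step 1: The log-Sobolev constant.** For $x<D/2$, let $t(x)$ be the $\nu_1$-mass on the side of $x$ that faces away from $0$.

- On $[0,D/2]$, the density decreases, so $t\le Dq$. Also $V\le LD^2/8$.
- On $(-\infty,0)$, convexity of $V$ gives $t\le q/|V'|$. Also $V\le|V'|^2/(2L)$ and $|V'|\ge LD/2$.

In both cases,
$$
t^2\log(1/t)\le t^2V+tq=O(D^4)\,q^2 .
$$
The standard normal density at a point with one-sided tail probability $t$ is at most $t\sqrt{2\log(1/t)}$. So the increasing map from $\mathcal N(0,1)$ to $\nu_1$ is $O(D^2)$-Lipschitz. The Gaussian log-Sobolev inequality then gives Assumption 5.1 with $\kappa=O(D^4)$.

**Step 2: Proof of (i).** The point $y_0=D/(1+\tau L)<D/2$ satisfies
$$
V(y_0)=c(D,y_0)=\frac{\tau L^2D^2}{2(1+\tau L)^2}=\frac{LD^2}{8p}.
$$
Apply Lemma 5.3 (ii) with $Y=[y_0-1,y_0]$ and $X=[D-1,D]$. Together with symmetry, it gives $\omega\ge\exp(-\frac{LD^2}{8p}-O(D))$.

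By Theorem 5.4 (ii), $E_{8/\omega}(\rho_n)\le\varepsilon/2$ for some $n$ that is polynomial in $D$. Theorem 4.1 provides an importance-based scheme with error at most $\varepsilon$ and work at most $8(n+1)/\omega$.

**Step 3: Proof of (ii).** Take $A=(-\infty,D/2]$ and $B=[D/2+1,\infty)$. Then $\nu(B)\to\frac12$ and
$$
\mathrm{cap}(A,B)\le\nu([D/2,D/2+1])\le\exp(-LD^2/8+O(D)).
$$
For large $D$, error at most $\frac15$ forces $\mu_K(B)\ge\nu(B)/2$. The first claim follows from the plain case of Theorem 6.1. The second follows from the general case with $1/L$ in place of $\tau$. ∎

## E Proofs from Section 7

### E.1 Proof of Corollary 7.1

The Hessian of $V$ equals $\sigma^{-2}I$ minus $\sigma^{-4}$ times the covariance of a distribution on the points $z_i$. So we may take $L=d/\sigma^4$. Both $I_0$ and $\mathcal F(\mu_0)$ are $O(d)$. Corollary 3.4 gives $\mathrm{KL}(\gamma_d,\rho_n)=O(1/d)$, where $\gamma_d$ is the law at time $d$ of $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$.

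With probability tending to one, $d/2\le|z_i-z_j|^2\le4d$ for all $i\ne j$. Fix $i$, and let $\ell_j=\log(d\nu_j/d\nu_i)$, which is affine. Put
$$
P_i'=\{x:|x|\le d,\ \ell_j(x)\le-d^{1/4}\text{ for all }j\ne i\}\subset P_i .
$$
Under $\mu_0$, each $\ell_j$ with $j\neq i$ is Gaussian with standard deviation of order $\sqrt d$. Hence $\mu_0(P_i\setminus P_i')\to0$.

Let $U_t$ be the Langevin diffusion for $\nu_i$, started at $x\in P_i'$. Put $s=e^{-t/\sigma^2}$ and $\Lambda_j=|z_i-z_j|^2/\sigma^2$. Then $\ell_j(U_t)$ is Gaussian with mean $s\ell_j(x)-(1-s)\Lambda_j/2$ and variance $(1-s^2)\Lambda_j$. For large $d$ and $j\ne i$,
$$
\mathbb E\,e^{\ell_j(U_t)/4}\le\exp\Big(\frac{s\ell_j(x)}4-\frac{(1-s)\Lambda_j}{16}\Big)\le e^{-d^{1/4}/4}.
$$
The squared difference of the two drifts is at most $4d\sigma^{-4}\sum_{j\ne i}e^{\ell_j/4}$. By Girsanov's theorem, the two path laws from $x$ on $[0,d]$ have total variation distance $o(1)$. The law of $U_d$ is within $o(1)$ of $\nu_i$. Both bounds are uniform on $P_i'$, which proves the first claim.

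Finally, $x\in P_i$ means that $j=i$ maximizes $\langle x,z_j\rangle-|z_j|^2/2+d/6$. Divide these quantities by $\sqrt{d/3}$. Under $\mu_0$ they form a Gaussian vector whose covariance tends to the identity. By the central limit theorem, its mean converges in distribution to $Y/\sqrt{15}$ with $Y\sim\mathcal N(0,I_m)$. Therefore
$$
(\mu_0(P_i))_i\ \Longrightarrow\ \Big(\mathbb P\big(i=\arg\max_j(G_j+Y_j/\sqrt{15})\,\big|\,Y\big)\Big)_i ,
$$
where $G\sim\mathcal N(0,I_m)$ is independent of $Y$. These probabilities are positive, and they are strictly ordered like the $Y_i$. ∎

### E.2 Proof of Corollary 7.2

Here $\kappa=1$, $w_*=\frac12$ and $\mu_0=\nu_1$. By symmetry, $\omega=\omega_\tau(\nu_1,\nu_2)$. Put $D=\sqrt d$ and $t_0=D/(1+\sqrt{1+\tau})$, so that $(D-t_0)^2/(1+\tau)=t_0^2$. By Theorems 4.1 and 5.4, it suffices to show that $\log(1/\omega)=t_0^2/2+O(D)$.

Let $t$ be the coordinate along $z$, and take $\varphi=-(t-t_0)_+^2/(2\tau)$. Then $Q\varphi=0$ on $\{t\le t_0\}$, and
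$$
\omega\le\nu_1(t>t_0)+\nu_2(t\le t_0)+\int e^{-(t-t_0)^2/(2\tau)}d\nu_2\le3e^{-t_0^2/2}.
$$

For the converse, restrict the infimum defining $Q$ to lines parallel to $z$. This can only decrease the functional in the definition of $\omega_\tau$. The orthogonal coordinates have the same law under both components, so it suffices to bound the one-dimensional overlap.

Put $t_1=(t_0+\tau D)/(1+\tau)$, and apply Lemma 5.3 (ii) with $Y=[t_0,t_0+1]$ and $X=[t_1,t_1+1]$. Since
$$
\frac{(t_1-t_0)^2}{2\tau}+\frac{(D-t_1)^2}2=\frac{(D-t_0)^2}{2(1+\tau)}=\frac{t_0^2}2,
$$
we obtain $\omega\ge e^{-t_0^2/2-O(D)}$. ∎
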